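\documentclass{article}

\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{booktabs,makecell}
\usepackage{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{assumption}[theorem]{Assumption}

\newcommand{\E}{\mathbb{E}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\tmix}{\tau_{\rm mix}}

\title{A Short Convergence Proof for Double-Chain\\ Average-Reward TD Learning}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Temporal Difference (TD) learning is harder to analyze under Markov sampling than under i.i.d.\ sampling, because each iterate is correlated with the sample that updates it. Controlling this correlation takes up most of the recent proof, by Tian, Chen, Paschalidis and Olshevsky, that their double-chain algorithm for average-reward policy evaluation has sample complexity quadratic in the condition number. We give a simpler proof. To the mean-square error we add a weighted sum of the absolute biases of the current iterate on all future samples. The result dominates the error by construction, and a shift of the summation index shows that it obeys a one-step recursion of the i.i.d.\ type. The argument needs no burn-in period, no comparison with a delayed iterate and no Poisson equation. This one recursion yields all three double-chain theorems, on their full ranges of stepsizes and with constants no larger than the original ones.
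\end{abstract}

\section{Introduction}

The average-reward criterion is the natural objective for systems that run indefinitely, and TD learning is the basic method for evaluating a policy under it \cite{tsitsiklis1999,zhang2021}. Tian, Chen, Paschalidis and Olshevsky \cite{tian2026} recently proposed a version of TD that samples two independent trajectories. Their main result is that its last iterate reaches mean-square error $\epsilon$ after $\tilde O(\epsilon^{-1}\eta^{-2})$ samples, where $\eta$ is a condition number. The bound covers both tabular and linear features and has no explicit dependence on the dimension.

Under i.i.d.\ sampling this result takes a few lines. The difficulty is Markov sampling, where the update is biased, the bias grows with the iterate, and no projection keeps the iterate bounded. The literature offers two main ways of handling this.

The first is to look back by one mixing time $\tau$. Bhandari, Russo and Singal \cite{bhandari2018} did so for projected TD, and Srikant and Ying \cite{srikant2019} removed the projection; see \cite{chen2026} for a survey. The simplest version we know is due to Mitra \cite{mitra2025}. It bounds the first $\tau$ iterates separately, bounds the displacement $\theta_t-\theta_{t-\tau}$, splits the bias into four terms, and feeds these estimates into a strong induction. The constant-stepsize proof in \cite{tian2026} follows the same plan, and decaying stepsizes are handled there by a second argument in the style of \cite{srikant2019}.

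The second is to cancel the bias with a correction term, obtained from a Poisson equation \cite{benveniste1990} or from the closely related perturbed Lyapunov function \cite{kushner2003}. Recent examples include \cite{haque2024,liu2026,lee2026}. The closest to our work is that of Liu, Xie and Zhang \cite{liu2026}, who put the correction inside the Lyapunov function. Such a correction can have either sign. One must therefore show that the corrected function still controls the error, and one must account for the change in the correction whenever the stepsize changes.

In this work, we observe that a mean-square bound does not need exact cancellation. It is enough to dominate the bias, and this can be done with a correction that is a \emph{nonnegative number}. Both of the extra tasks just described then disappear. Table~\ref{tb:comparison} compares the steps in the different proofs.

\begin{table}[t]
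\centering
\caption{Steps used to handle Markov noise without projection. The papers treat different algorithms, some more general than the one studied here, and we compare only this part of each proof.}
\label{tb:comparison}
\smallskip
\footnotesize
\begin{tabular}{lccccc}
\toprule
Reference & \makecell{First $\tau$ steps\\treated apart} & \makecell{Bound on\\$\theta_t-\theta_{t-\tau}$} & \makecell{Bias bound inside\\an induction} & \makecell{Lower bound on a\\signed correction} & \makecell{Bias terms in\\$\alpha_{t+1}-\alpha_t$}\\
\midrule
Srikant--Ying \cite{srikant2019} & Yes & Yes & No & No & No\\
Mitra \cite{mitra2025} & Yes & Yes & Yes & No & No\\
Tian et al.\ \cite{tian2026} & Yes & Yes & Yes & No & No\\
Liu et al.\ \cite{liu2026} & No & No & No & Yes & Yes\\
This paper & No & No & No & No & No\\
\bottomrule
\end{tabular}
\end{table}

The resulting proof has the following features.
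\begin{itemize}
\item \textbf{One inequality for the Markov noise.} The bias is handled by Eq.~\eqref{eq:shift}, which is a triangle inequality followed by a shift of index. Only consecutive iterates are ever compared.
\item \textbf{One recursion for all cases.} Lemma~\ref{l:key} covers i.i.d.\ and Markov sampling, with constant or decaying stepsizes.
\item \textbf{Full strength.} We recover Theorems 4.1--4.3 of \cite{tian2026}, including their explicit constants, from arbitrary initial states and for all $T\ge0$.
\item \textbf{Self-contained.} The only result we quote without proof is the convergence theorem for finite Markov chains.
\end{itemize}

The algorithm, the condition number and the drift inequality in Lemma~\ref{l:basic} are due to \cite{tian2026}. Summing the future noise at a frozen iterate is the idea behind perturbed Lyapunov functions, where discounted sums are also used \cite{kushner2003}. Testing an iterate on later samples and paying with its one-step stability appears in Agarwal and Duchi \cite{agarwal2013}. Our contribution is the form of the correction in Eq.~\eqref{eq:V}, with absolute values outside the expectations and weights that grow at the contraction rate. We have not seen this form elsewhere. The paper \cite{tian2026} also studies a second, projected algorithm with one chain and a quartic bound, which we do not consider.

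\section{Preliminaries}

We use the setting of \cite{tian2026} and most of its notation.

\subsection{Markov Decision Processes and the Average Reward}

A fixed policy in a finite Markov decision process induces a transition matrix $P=(P(s'|s))$ on the state space $S$ and a vector $R=(r_s)$ of expected rewards, with $|r_s|\le r_{\max}$.

\begin{assumption}\label{a:chain}
The matrix $P$ is irreducible and aperiodic.
\end{assumption}

This assumption is in force throughout. By the convergence theorem \cite[Theorem 4.9]{levin2017}, $P$ has a positive stationary distribution $\mu$, and there are $C>1$ and $\beta\in[0,1)$ with
\begin{equation}\label{eq:geometric}
\max_s\|P^j(\cdot|s)-\mu\|_1\le C\beta^j\qquad\text{for all }j\ge0.
\end{equation}
Let $D={\rm diag}(\mu)$, let $\one$ be the all-ones vector, and let $\Pi=I-\one\mu^\top$. Policy evaluation asks for the relative value function $W^*=\sum_{k\ge0}(P^k-\one\mu^\top)R$, which satisfies $W^*=\Pi(R+PW^*)$.

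\subsection{Useful Norms}

We write $\|\cdot\|$ for the Euclidean norm and its operator norm, and $\|F\|_\infty=\max_x|F(x)|$ for a real function $F$ on a finite set. The Dirichlet seminorm of $v\in\mathbb R^S$ is given by
\[
\|v\|_{\rm Dir}^2=\frac12\sum_{s,s'}\mu(s)P(s'|s)\,(v(s)-v(s'))^2.
\]

\subsection{Markov Noise}

Step $t$ of the algorithm uses a triple $X_t=(s_t,s_t',\hat s_t)$. Let $\nu(s,s',\hat s)=\mu(s)P(s'|s)\mu(\hat s)$, and write $\nu(F)=\sum_x\nu(x)F(x)$. There are two sampling models.
\begin{enumerate}
\item Under \emph{i.i.d.\ sampling}, the $X_t$ are independent with law $\nu$. We set $\mathcal F_t=\sigma(X_0,\dots,X_{t-1})$.
\item Under \emph{Markov sampling}, $\{s_t\}$ and $\{\hat s_t\}$ are independent chains with transition matrix $P$ and arbitrary initial laws, and $s_t'=s_{t+1}$. We set $\mathcal F_t=\sigma(X_0,\dots,X_{t-1},s_t,\hat s_t)$.
\end{enumerate}
For $\zeta>0$, the mixing time $\tmix(\zeta)$ is the least integer $\tau\ge1$ such that
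\begin{equation}\label{eq:tau}
\max_s\|P^\tau(\cdot|s)-\mu\|_1\le\zeta.
\end{equation}
The samples enter our analysis only through the following standard fact, proved in Appendix~\ref{app:basic}.

\begin{lemma}\label{l:mixing}
Under i.i.d.\ sampling, let $\kappa_j=0$. Under Markov sampling, let $\kappa_j=2\zeta^{\lfloor j/\tau\rfloor}$, where $(\tau,\zeta)$ is any pair satisfying Eq.~\eqref{eq:tau}. Then every bounded $\mathcal F_t$-measurable random function $F:S^3\to\mathbb R$ satisfies
\[
\big|\E[F(X_{t+j})-\nu(F)]\big|\le\kappa_j\,\E\|F\|_\infty\qquad\text{for all }j\ge0.
\]
\end{lemma}

\subsection{Linear Function Approximation}

We approximate $W^*$ by $\Phi\theta$ with $\theta\in\mathbb R^d$. The matrix $\Phi$ has linearly independent columns, and its rows $\phi(s)^\top$ satisfy $\|\phi(s)\|\le1$. The tabular case $\Phi=I$ is allowed. The condition number is
\begin{equation}\label{eq:eta}
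\eta=\min_{\|z\|=1}\ \|\Phi z\|_{\rm Dir}^2+(\mu^\top\Phi z)^2.
\end{equation}

\section{The Double-Chain Algorithm}

The algorithm of \cite{tian2026} seeks the solution $\theta^*$ of the projected Bellman equation
\begin{equation}\label{eq:fixed}
\Phi^\top D(I-\Pi P)\Phi\,\theta^*=\Phi^\top D\Pi R.
\end{equation}
From a given $\theta_0$, it runs
\begin{equation}\label{eq:alg}
\theta_{t+1}=\theta_t+\alpha_t\,u(X_t,\theta_t),
\end{equation}
where, for $x=(s,s',\hat s)$,
\[
u(x,\theta)=\big(r_s+\phi(s')^\top\theta-\phi(s)^\top\theta\big)\phi(s)-\big(r_s+\phi(s)^\top\theta\big)\phi(\hat s).
\]
The next lemma collects the deterministic facts we need. Its proof is also in Appendix~\ref{app:basic}.

\begin{lemma}\label{l:basic}
We have $0<\eta\le2$, and Eq.~\eqref{eq:fixed} has a unique solution $\theta^*$. Let $c=r_{\max}+\|\theta^*\|$. Each map $u(x,\cdot)$ is $3$-Lipschitz, and for all $x$ and $\theta$,
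\[
\|u(x,\theta)\|\le3(\|\theta-\theta^*\|+c),\qquad
(\theta-\theta^*)^\top\nu\big(u(\cdot,\theta)\big)\le-\eta\|\theta-\theta^*\|^2.
\]
\end{lemma}

\section{Main Results}

We first state the three convergence theorems, and then the recursion from which they all follow.

\subsection{Convergence Results for the Double-Chain Method}

Let $\delta_t=\theta_t-\theta^*$. As in \cite{tian2026}, define
\[
B=2\|\delta_0\|+c,\qquad G=42B^2+30c^2.
\]
We assume $B>0$, since otherwise $\theta_t=\theta^*=0$ for all $t$. We begin with independent samples.

\begin{theorem}[I.i.d.\ sampling]\label{t:iid}
Run Eq.~\eqref{eq:alg} under i.i.d.\ sampling with a constant stepsize $0<\alpha\le\eta/18$. Then for all $T\ge0$,
\[
\E\|\delta_T\|^2\le e^{-\alpha\eta T}\|\delta_0\|^2+\frac{18\alpha c^2}{\eta}.
\]
\end{theorem}

The central result is the corresponding bound for Markov sampling.

\begin{theorem}[Markov sampling, constant stepsize]\label{t:markov}
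Run Eq.~\eqref{eq:alg} under Markov sampling with a constant stepsize $\alpha>0$. Let $\tau\ge1$ be any integer satisfying Eq.~\eqref{eq:tau} with $\zeta=\alpha$, such as $\tmix(\alpha)$, and suppose
\[
\alpha\le\frac{\eta B^2}{(3\tau+1)G}.
\]
Then for all $T\ge0$,
\[
\E\|\delta_T\|^2\le\frac{B^2}{2}\,e^{-2\alpha\eta T}+\frac{\alpha G(3\tau+1)}{2\eta}.
\]
\end{theorem}

Theorem 4.2 of \cite{tian2026} has the same hypothesis and the same second term. It requires $T\ge\tau$ and has the larger first term $B^2e^{-2\alpha\eta(T-\tau)}$. Our last theorem treats decaying stepsizes. Here and below, $\tau_0=\tmix(1/2)$.

\begin{theorem}[Markov sampling, decaying stepsize]\label{t:decay}
Run Eq.~\eqref{eq:alg} under Markov sampling with $\alpha_t=a/(t+c_0)^\xi$, where $a>0$ and $\xi\in(0,1]$. Let $K=400\tau_0$, and let $c_0>0$ be large enough that $\alpha_0\le\eta/K$. Then the following hold for all $T\ge0$.
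\begin{enumerate}
\item If $\xi=1$ and $c_0\ge1$, then
\[
\E\|\delta_T\|^2\le\frac{B^2}{2}\Big(\frac{c_0}{T+c_0}\Big)^{a\eta}+\frac{4a^2Kc^2\,\Lambda_T}{(T+c_0)^{\min\{1,a\eta\}}},
\qquad
\Lambda_T=\begin{cases}1/(1-a\eta),&a\eta<1,\\ \log(T+c_0),&a\eta=1,\\ e/(a\eta-1),&a\eta>1.\end{cases}
\]
\item If $\xi<1$ and $c_0^{1-\xi}\ge2\xi/(a\eta)$, then
\[
\E\|\delta_T\|^2\le\frac{B^2}{2}\exp\Big(-\frac{a\eta}{1-\xi}\big((T+c_0)^{1-\xi}-c_0^{1-\xi}\big)\Big)+\frac{2aKc^2}{\eta(T+c_0)^\xi}.
\]
\end{enumerate}
\end{theorem}

Appendix~\ref{app:compare} checks that this implies Theorem 4.3 of \cite{tian2026} in its version with explicit constants.

\paragraph{Sample Complexity.}
In Theorems~\ref{t:iid} and~\ref{t:markov}, take $\alpha=\log T/(\eta T)$. We have $G\le72B^2$, and $\tmix(\alpha)=O(\log(1/\alpha))$ by Eq.~\eqref{eq:geometric}. The stepsize conditions therefore hold once $T=\tilde\Omega(\eta^{-2})$, and the error is $\tilde O(B^2/(\eta^2T))$. This is the sample complexity $\tilde O(\epsilon^{-1}\eta^{-2})$.

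In Theorem~\ref{t:decay}, take $a=2/\eta$ and $c_0=(2K/\eta^2)^{1/\xi}\ge1$. In both cases the first term is at most $\frac{B^2}{2}\big(\frac{c_0}{T+c_0}\big)^2\le\frac{B^2}{2}\big(\frac{c_0}{T+c_0}\big)^\xi$. The error is thus $O(\tau_0B^2/(\eta^2T^\xi))$, and the sample complexity is $O(\epsilon^{-1/\xi}\eta^{-2/\xi})$.

\subsection{Proof Idea}

Let $F_t(x)=\delta_t^\top u(x,\theta_t)$. Expanding $\|\delta_{t+1}\|^2$ produces the cross term $2\alpha_tF_t(X_t)$, whereas Lemma~\ref{l:basic} controls $\nu(F_t)$. The expected discrepancy is the first term, $b_t(t)$, of the sequence
\[
b_t(n)=\E[F_t(X_n)-\nu(F_t)],\qquad n=t,t+1,\dots,
\]
which records the bias of the \emph{current} iterate on each present or future sample.

Instead of estimating $b_t(t)$, we keep track of the whole sequence. When $t$ increases by one, the first term drops out, and the remaining terms change by $O(\alpha_t)$ in total, because the iterate moves little and the chains mix. The term that drops out of $\sum_n|b_t(n)|$ pays for the bias at time $t$. To make the sum contract together with the error, we give it geometric weights. With $\rho=1-2\eta\alpha_0$, define
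\begin{equation}\label{eq:V}
V_t=\E\|\delta_t\|^2+2\alpha_t\Gamma_t,\qquad
\Gamma_t=\sum_{j\ge0}\rho^{-j-1}\,|b_t(t+j)|,\qquad
H=\sum_{j\ge0}\rho^{-j-1}\kappa_j.
\end{equation}
By construction $V_t\ge\E\|\delta_t\|^2$, and lowering the stepsize can only lower the correction.

\begin{lemma}\label{l:key}
Under either sampling model, let the stepsizes be positive and nonincreasing, with $\alpha_0\le1/9$ and $H<\infty$. Then $V_0\le\|\delta_0\|^2+\frac32\alpha_0HB^2$, and for all $t\ge0$,
\begin{equation}\label{eq:recursion}
V_{t+1}\le(1-2\eta\alpha_t)V_t+\alpha_t^2\big[(18+75H)V_t+(18+57H)c^2\big].
\end{equation}
\end{lemma}

This is the usual recursion for stochastic gradient descent with independent samples, and the dependence between samples affects only the number $H$. We prove it in Appendix~\ref{app:key}. The three theorems then follow by solving it.

\section{Conclusion}

The convergence theorems for double-chain average-reward TD follow from a single one-step recursion, once the absolute future biases of the iterate are added to its mean-square error. The proof of the recursion uses only Lemmas~\ref{l:mixing} and~\ref{l:basic}, so it applies equally to nonlinear updates and non-Markov samples that satisfy the same inequalities. Its limitation is that $V_t$ is deterministic. Unlike the Poisson corrections of \cite{liu2026,lee2026}, it provides no martingale structure for pathwise estimates.

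\begin{thebibliography}{99}

\bibitem{tsitsiklis1999}
J.~N. Tsitsiklis and B.~Van Roy.
Average cost temporal-difference learning.
\emph{Automatica}, 35(11):1799--1808, 1999.

\bibitem{zhang2021}
S.~Zhang, Z.~Zhang, and S.~T. Maguluri.
Finite sample analysis of average-reward TD learning and $Q$-learning.
In \emph{Advances in Neural Information Processing Systems}, 2021.

\bibitem{tian2026}
H.~Tian, Z.~Chen, I.~Ch. Paschalidis, and A.~Olshevsky.
Bridging the gap between average and discounted TD learning.
arXiv:2605.02103, 2026.

\bibitem{bhandari2018}
J.~Bhandari, D.~Russo, and R.~Singal.
A finite time analysis of temporal difference learning with linear function approximation.
In \emph{Conference on Learning Theory}, 2018.

\bibitem{srikant2019}
R.~Srikant and L.~Ying.
Finite-time error bounds for linear stochastic approximation and TD learning.
In \emph{Conference on Learning Theory}, 2019.

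\bibitem{chen2026}
Z.~Chen and S.~T. Maguluri.
Non-asymptotic convergence of stochastic iterative algorithms: A Lyapunov framework.
arXiv:2605.31309, 2026.

\bibitem{mitra2025}
A.~Mitra.
A simple finite-time analysis of TD learning with linear function approximation.
arXiv:2403.02476, 2024.

\bibitem{benveniste1990}
A.~Benveniste, M.~M\'etivier, and P.~Priouret.
\emph{Adaptive Algorithms and Stochastic Approximations}.
Springer, 1990.

\bibitem{kushner2003}
H.~J. Kushner and G.~G. Yin.
\emph{Stochastic Approximation and Recursive Algorithms and Applications}.
Springer, second edition, 2003.

\bibitem{haque2024}
S.~U. Haque and S.~T. Maguluri.
Stochastic approximation with unbounded Markovian noise: A general-purpose theorem.
arXiv:2410.21704, 2024.

\bibitem{liu2026}
X.~Liu, Z.~Xie, and S.~Zhang.
Almost sure convergence rates of stochastic approximation and reinforcement learning via a Poisson-Moreau drift.
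arXiv:2605.07104, 2026.

\bibitem{lee2026}
W.-C. Lee and F.~Orabona.
A single stepsize suffices for unprojected linear TD(0): Simultaneous robust and fast rates via Polyak--Ruppert averaging.
arXiv:2606.24981, 2026.

\bibitem{agarwal2013}
A.~Agarwal and J.~C. Duchi.
The generalization ability of online algorithms for dependent data.
\emph{IEEE Transactions on Information Theory}, 59(1):573--587, 2013.

\bibitem{levin2017}
D.~A. Levin and Y.~Peres.
\emph{Markov Chains and Mixing Times}.
American Mathematical Society, second edition, 2017.

\bibitem{ollivier2018}
Y.~Ollivier.
Approximate temporal difference learning is a gradient descent for reversible policies.
arXiv:1805.00869, 2018.

\bibitem{liu2021}
R.~Liu and A.~Olshevsky.
Temporal difference learning as gradient splitting.
In \emph{International Conference on Machine Learning}, 2021.

\end{thebibliography}

\appendix

\section{Mixing and the Mean Update}\label{app:basic}

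This section proves the two preliminary lemmas. Neither argument is new. The second follows \cite{tian2026}, whose use of the Dirichlet seminorm builds on \cite{ollivier2018,liu2021}.

\subsection{Proof of Lemma~\ref{l:mixing}}

\begin{proof}
It suffices to show that the law of $X_{t+j}$ given $\mathcal F_t$ is within $\kappa_j$ of $\nu$ in $\ell_1$. This is clear for i.i.d.\ sampling, and for Markov sampling when $j<\tau$, since then $\kappa_j=2$. Otherwise let $k=\lfloor j/\tau\rfloor\ge1$. We have
\[
P^j-\one\mu^\top=P^{j-k\tau}(P^\tau-\one\mu^\top)^k.
\]
The maximum absolute row sum is submultiplicative, so every row of $P^j$ is within $\zeta^k$ of $\mu$. The conditional law of $X_{t+j}$ is $P^j(s|s_t)P(s'|s)P^j(\hat s|\hat s_t)$. Replacing its two outer factors by $\mu$, one at a time, turns it into $\nu$ and moves it by at most $2\zeta^k$.
\end{proof}

\subsection{Proof of Lemma~\ref{l:basic}}

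\begin{proof}
Write $u(x,\theta)=q(x)-A(x)\theta$, where
\[
q(x)=r_s(\phi(s)-\phi(\hat s)),\qquad
A(x)=\phi(s)(\phi(s)-\phi(s'))^\top+\phi(\hat s)\phi(s)^\top.
\]
Since $D\Pi=D-\mu\mu^\top$ and $\mu^\top P=\mu^\top$, Eq.~\eqref{eq:fixed} reads $\nu(A)\theta^*=\nu(q)$. Fix a unit vector $z$, and let $v=\Phi z$ and $\bar v=\mu^\top v$. Under $\nu$, each of $s,s',\hat s$ has law $\mu$, and $\hat s$ is independent of $s$. Hence
\begin{equation}\label{eq:form}
z^\top\nu(A)z=\E_\nu\big[v(s)^2-v(s)v(s')+v(s)v(\hat s)\big]=\|v\|_{\rm Dir}^2+\bar v^2.
\end{equation}
If this were zero, $v$ would be constant by irreducibility and would have mean zero, which is impossible as $\Phi z\ne0$. So $\eta>0$ by compactness, $\nu(A)$ is invertible, and $\theta^*$ exists and is unique. Next, $\frac12(v(s)-v(s'))^2\le(v(s)-\bar v)^2+(v(s')-\bar v)^2$ and $|v(s)|\le1$ give $\|v\|_{\rm Dir}^2\le2(1-\bar v^2)$, so $\eta\le2$.

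The Lipschitz and growth bounds follow from $\|A(x)\|\le3$ and $\|q(x)\|\le2r_{\max}$. The drift bound follows from $\nu(u(\cdot,\theta))=-\nu(A)(\theta-\theta^*)$ and Eqs.~\eqref{eq:eta} and~\eqref{eq:form}.
\end{proof}

\section{Comparison with Previous Work}\label{app:compare}

Theorems~\ref{t:iid} and~\ref{t:markov} can be compared with their counterparts in \cite{tian2026} by inspection. Here we compare Theorem~\ref{t:decay} with the explicit decaying-stepsize bound in Appendix D of that paper. Nothing in this section is used in our proofs.

\paragraph{Hypotheses.}
Let $\tau$ be the mixing time at accuracy $\alpha_T$ used there, so that $\tau\ge\tau_0$. The offset $c_0$ constructed there satisfies $\tau\alpha_0\le\eta/2694$. It also satisfies $c_0\ge\tau$ if $\xi=1$, and $c_0^{1-\xi}\ge2\xi/(a\eta)$ if $\xi<1$. These conditions imply ours, which do not involve $T$.

\paragraph{Bounds.}
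The bounds there are obtained from ours by three changes, each of which increases them. First, the decay of the transient term starts at time $\tau$ instead of $0$. Second, $B^2/2$ is replaced by
\[
2(\|\theta_0\|+r_{\max}+2\|\theta^*\|)^2+2\|\delta_0\|^2\ \ge\ 2(\|\delta_0\|+c)^2+2\|\delta_0\|^2\ \ge\ B^2.
\]
Third, $Kc^2$ is replaced by
\[
1892\,L_1(r_{\max}+3\|\theta^*\|)^2\Big(1+\log\frac{T+c_0}{a}\Big),
\qquad L_1=\max\Big\{1,\frac{1+\log C}{\log(1/\beta)}\Big\}.
\]
This is at least $1892L_1c^2$, whereas Eq.~\eqref{eq:geometric} gives $\tau_0\le\lceil L_1\rceil\le2L_1$ and so $Kc^2\le800L_1c^2$. That such logarithmic factors can be removed was already known from the Poisson equation approach \cite{haque2024}.

\section{Analysis of the Double-Chain Algorithm}

We first prove the recursion, and then solve it for constant and for decaying stepsizes.

\subsection{Proof of Lemma~\ref{l:key}}\label{app:key}

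\begin{proof}
Since $\eta\le2$, we have $\rho\ge5/9>0$. The iterate $\theta_t$ is $\mathcal F_t$-measurable and takes finitely many values, so Lemma~\ref{l:mixing} applies to $F_t$ and gives $\Gamma_t\le H\,\E\|F_t\|_\infty<\infty$. The bound on $V_0$ follows from $\|F_0\|_\infty\le3\|\delta_0\|(\|\delta_0\|+c)\le\frac34B^2$.

\medskip\noindent\textbf{Step 1: Shift of index.}
Lemma~\ref{l:mixing}, applied at time $t+1$ to $F_{t+1}-F_t$, gives
\[
|b_{t+1}(t+1+j)|\le|b_t(t+1+j)|+\kappa_j\,\E\|F_{t+1}-F_t\|_\infty.
\]
Multiplying by $\rho^{-j-1}$ and summing over $j\ge0$, we obtain
\begin{equation}\label{eq:shift}
\Gamma_{t+1}\le\rho\Gamma_t-|b_t(t)|+H\,\E\|F_{t+1}-F_t\|_\infty.
\end{equation}

\medskip\noindent\textbf{Step 2: One update.}
Let $y=\|\delta_t\|$ and $\Delta=\theta_{t+1}-\theta_t$. By Lemma~\ref{l:basic}, $\|\Delta\|\le3\alpha_t(y+c)$ and $\nu(F_t)\le-\eta y^2$. Taking expectations in $\|\delta_{t+1}\|^2=y^2+2\alpha_tF_t(X_t)+\|\Delta\|^2$ therefore gives
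\begin{equation}\label{eq:square}
\E\|\delta_{t+1}\|^2\le(1-2\eta\alpha_t)\E y^2+2\alpha_tb_t(t)+18\alpha_t^2(\E y^2+c^2).
\end{equation}
Since $\alpha_t\le1/9$, we also have $\|u(x,\theta_{t+1})\|\le3(y+c)+3\|\Delta\|\le4(y+c)$. From
\[
F_{t+1}(x)-F_t(x)=\Delta^\top u(x,\theta_{t+1})+\delta_t^\top\big(u(x,\theta_{t+1})-u(x,\theta_t)\big)
\]
and $2yc\le y^2+c^2$, it follows that
\begin{equation}\label{eq:increment}
\|F_{t+1}-F_t\|_\infty\le3\alpha_t(y+c)(7y+4c)\le\tfrac12\alpha_t(75y^2+57c^2).
\end{equation}

\medskip\noindent\textbf{Step 3: Adding up.}
As $\Gamma_{t+1}\ge0$ and $\alpha_{t+1}\le\alpha_t$, we have $V_{t+1}\le\E\|\delta_{t+1}\|^2+2\alpha_t\Gamma_{t+1}$. Add $2\alpha_t$ times Eq.~\eqref{eq:shift} to Eq.~\eqref{eq:square}. The bias drops out because $b_t(t)\le|b_t(t)|$, and Eq.~\eqref{eq:increment} leaves
\[
V_{t+1}\le(1-2\eta\alpha_t)\E y^2+\rho\cdot2\alpha_t\Gamma_t+\alpha_t^2\big[(18+75H)\E y^2+(18+57H)c^2\big].
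\]
Since $\rho\le1-2\eta\alpha_t$ and $\E y^2\le V_t$, this proves Eq.~\eqref{eq:recursion}.
\end{proof}

We record two facts for use under Markov sampling. Summing the series for $H$ in blocks of length $\tau$, and using $\rho^\tau\ge1-4\alpha_0\tau$, gives
\begin{equation}\label{eq:H}
H\le\sum_{k\ge0}2\tau\zeta^k\rho^{-(k+1)\tau}=\frac{2\tau}{\rho^\tau-\zeta}\le\frac{2\tau}{1-4\alpha_0\tau-\zeta}
\end{equation}
whenever the last denominator is positive. Also, $V_0\le B^2/2$ whenever $\alpha_0H\le1/6$, because $\|\delta_0\|\le B/2$.

\subsection{Proof of Theorem~\ref{t:iid}}

\begin{proof}
Here $H=0$ and $\alpha\le\eta/18\le1/9$. Lemma~\ref{l:key} gives $V_0\le\|\delta_0\|^2$ and $V_{t+1}\le(1-\eta\alpha)V_t+18\alpha^2c^2$. Iterating and summing the geometric series proves the theorem.
\end{proof}

\subsection{Proof of Theorem~\ref{t:markov}}

\begin{proof}
From $G\ge42B^2$ and $\eta\le2$ we get $\alpha\tau\le1/63$. Eq.~\eqref{eq:H} with $\zeta=\alpha$ then gives $H\le2\tau/(1-5/63)\le9\tau/4$. In particular, Lemma~\ref{l:key} applies and $V_0\le B^2/2$.

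Suppose $V_t\le B^2/2$. Since $c\le B$, the bracket in Eq.~\eqref{eq:recursion} is at most
\[
(9+85\tau)B^2+(18+129\tau)c^2\le(9+124\tau)B^2+(18+90\tau)c^2\le(3\tau+1)G.
\]
Therefore
\begin{equation}\label{eq:final}
V_{t+1}\le(1-2\eta\alpha)V_t+\alpha^2(3\tau+1)G.
\end{equation}
By the stepsize condition the last term is at most $\eta\alpha B^2$, so $V_{t+1}\le B^2/2$ as well. Thus Eq.~\eqref{eq:final} holds for all $t\ge0$, and iterating it gives
\[
\E\|\delta_T\|^2\le V_T\le\frac{B^2}{2}\,e^{-2\alpha\eta T}+\frac{\alpha G(3\tau+1)}{2\eta}.\qedhere
\]
\end{proof}

\subsection{Proof of Theorem~\ref{t:decay}}

\begin{proof}
We have $\alpha_0\tau_0\le1/200$, so Eq.~\eqref{eq:H} with $(\tau,\zeta)=(\tau_0,1/2)$ gives $H\le5\tau_0$. Hence $V_0\le B^2/2$ and $18+75H\le K$. Since $K\alpha_t\le\eta$, Lemma~\ref{l:key} yields
\[
V_{t+1}\le(1-\eta\alpha_t)V_t+Kc^2\alpha_t^2.
\]
What remains is the standard solution of this scalar recursion, as in \cite{tian2026,chen2026}. Let $U_0=0$ and $U_{t+1}=(1-\eta\alpha_t)U_t+\alpha_t^2$. Then
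\[
V_T\le\frac{B^2}{2}\prod_{t=0}^{T-1}(1-\eta\alpha_t)+Kc^2U_T,
\qquad
\prod_{t=k}^{T-1}(1-\eta\alpha_t)\le\exp\Big(-a\eta\int_k^T\frac{dx}{(x+c_0)^\xi}\Big).
\]
Taking $k=0$ gives the first term of each bound, so it remains to bound $U_T$.

\medskip\noindent\textbf{Case 1: $\xi=1$.}
Let $p=a\eta$. As $c_0\ge1$, we have $\alpha_{k-1}\le2a/(k+c_0)$ for $k\ge1$, and so
\[
U_T=\sum_{k=1}^T\alpha_{k-1}^2\prod_{t=k}^{T-1}(1-\eta\alpha_t)\le\frac{4a^2}{(T+c_0)^p}\sum_{k=1}^T(k+c_0)^{p-2}.
\]
If $p\le2$, the last sum is at most $\int_1^{T+c_0}x^{p-2}\,dx$. If $p>2$, it is at most $\int_0^{T+c_0+1}x^{p-2}\,dx\le e(T+c_0)^{p-1}/(p-1)$, because $p=\eta\alpha_0c_0\le c_0$. In every case, $U_T\le4a^2\Lambda_T/(T+c_0)^{\min\{1,p\}}$.

\medskip\noindent\textbf{Case 2: $\xi<1$.}
By concavity, $\alpha_{t+1}^{-1}-\alpha_t^{-1}\le\xi c_0^{\xi-1}/a\le\eta/2$, so $\alpha_{t+1}\ge\alpha_t/(1+\eta\alpha_t/2)\ge\alpha_t(1-\eta\alpha_t/2)$. If $U_t\le2\alpha_t/\eta$, then
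\[
U_{t+1}\le\frac{2\alpha_t}{\eta}\Big(1-\frac{\eta\alpha_t}{2}\Big)\le\frac{2\alpha_{t+1}}{\eta}.
\]
Since $U_0=0$, we conclude that $U_T\le2\alpha_T/\eta$.
\end{proof}

\end{document}
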